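# Computing Nearly Optimal Phase I Cancer Trial Designs, and the Price of Individual Ethics

Claude

*Autonomous unpublished manuscript*

**Summary.** The Bayesian design that minimizes the total expected loss in a Phase I trial solves a Bellman equation on an infinite-dimensional space, and has been regarded as intractable. We show that it can be approximated in polynomial time. The setting is binary regression with $d$ parameters, an analytic link with positive derivative, bounded regressors, losses in $[0,1]$, and any prior on a fixed bounded parameter set. For $n$ patients we construct a design whose risk is at most $1+\epsilon$ times the optimum plus $e^{-1/\epsilon}$, together with a lower bound of the same accuracy. This takes $n^{O(d^2)}\exp\{O(\log^{d+1}(2/\epsilon))\}$ arithmetic operations and single-patient minimizations. For the two-parameter logistic model with squared error or overdose-control loss, the bound on the slope can be dropped at an additive cost of $O(\log n)$. In contrast, for some priors the look-ahead design of Bartroff and Lai, whatever its weight, exceeds the optimal discounted risk by a factor almost linear in the effective horizon. Finally, limiting each patient's expected loss to $A>1$ times its minimum raises the optimal cumulative or discounted risk by a factor of at most $A/(A-1)$, and this factor is sharp.

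## 1. Introduction

A Phase I cancer trial seeks the *maximum tolerated dose* (MTD), at which a prescribed proportion $p$ of patients have a *dose limiting toxicity* (DLT). Each dose is both a treatment for one patient and an experiment for those who follow. The continual reassessment method (CRM) of O'Quigley, Pepe and Fisher (1990) and escalation with overdose control (EWOC) of Babb, Rogatko and Zacks (1998) minimize the posterior expected loss of the current patient alone. That such rules can obstruct learning was shown, in a nonparametric setting, by Azriel, Mandel and Rinott (2011).

Bartroff and Lai (2010, 2011) expressed the interests of all patients through a "global risk." They considered its minimization intractable, because the state of the dynamic program is a posterior distribution, and proposed approximations without error bounds. The 2011 paper introduces a design that looks one patient ahead, conjectures that it is nearly optimal for a suitable weight, and asks for a good lower bound on the global risk. We show that the conjecture fails for general priors, but that a nearly optimal design and a nearly exact lower bound can both be computed in time polynomial in the number of patients. We also determine exactly how much collective benefit can be lost by protecting each individual.

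The standard approaches do not give such an algorithm. With $m$ dose levels, exact dynamic programming has of order $n^{2m}$ states. Replacing a dose interval by a fixed grid can add an error of order $n$, which overwhelms any sublinear optimal risk. General partially observed control problems are hard even to approximate (Lusena, Goldsmith and Mundhenk, 2001). Positive results require a small cover of the reachable posteriors (Hsu, Lee and Rong, 2007), a given approximate information state (Subramanian et al., 2022), or a filter that forgets its past quickly (Golowich, Moitra and Rohatgi, 2023). The approximate sufficient statistics of Huggins, Adams and Broderick (2017) are closest to our construction. They approximate the log-likelihood by one global polynomial, whose degree must grow like $\log n$, and so lead to a superpolynomial number of states. Guarantees relative to the Bayes optimum are also known for some bandit problems, such as the factor 2 of Sellke and Valiant (2026) for the number of mistakes with independent arms.

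Section 2 gives the framework and the result on look-ahead designs. Section 3 states the main theorems, and Section 4 describes the algorithm. The remaining proofs are in the Appendix.

## 2. Global Risk and Look-Ahead Designs

Let the dose space $\mathcal X$ be a compact subset of a Euclidean space. Patient $i$ receives dose $x_i$ and has response $y_i=1$ if a DLT occurs and $y_i=0$ otherwise. The probability of DLT at dose $x$ is

$$F_\theta(x)=G(\theta^\top\phi(x)),\qquad \theta\in\mathbb R^d,\tag{1}$$

where $\phi$ is continuous and scaled so that $|\phi(x)|\le1$. The main example is the logistic model on $\mathcal X=[0,1]$, which we parametrize by the MTD $\eta$ and the slope $\beta$:

$$\operatorname{logit}F_\theta(x)=\operatorname{logit}p+\beta(x-\eta),\qquad 0\le\eta\le1,\quad\beta>0.\tag{2}$$

Let $\Pi_0$ be the prior and $\Pi_i$ the posterior after $i$ patients. A design $D$ chooses each dose from the earlier data, possibly with randomization. Given measurable losses $h_i(\theta,x)\in[0,1]$ that are continuous in $x$, the global risk and its optimal value are

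$$R(D)=E\sum_i h_i(\theta,x_i),\qquad V=\inf_D R(D).\tag{3}$$

A terminal loss for an estimate of the MTD in $\mathcal X$ can be included as the loss of one extra, fictitious patient.

We call the losses *weighted* if $h_i=w_ih$, where $1\ge w_1\ge w_2\ge\cdots\ge0$ and $\sum w_i<\infty$. The discounted risk has $w_i=\delta^{i-1}$ and effective horizon $N=1/(1-\delta)$. A *myopic dose* at $\Pi$ attains $r(\Pi)=\min_xE_\Pi h(\theta,x)$. CRM is myopic for $h=(x-\eta)^2$, and EWOC is myopic for

$$h(\theta,x)=\omega(\eta-x)^++(1-\omega)(x-\eta)^+,\qquad 0<\omega\le\tfrac12.\tag{4}$$

A *$k$-step look-ahead design* gives, at posterior $\Pi$, the first dose of an adaptive plan for $k+1$ patients that minimizes

$$E_\Pi\Big[h(\theta,x_1)+\sum_{j=1}^k\lambda_jh(\theta,x_{j+1})\Big].$$

The weights $\lambda_j\ge0$ may depend on $\delta$, the prior and the data so far. With loss (4), the case $k=0$ is EWOC, and $k=1$ is the design EWOC$_+$ of Bartroff and Lai (2011).

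**Theorem 1.** *Consider the discounted risk under (2) and (4), and fix $k\ge0$. There is $c>0$ such that the following hold as $\delta\to1$.*

*(i) For some prior that is supported on $0<\beta\le1$ and does not depend on $\delta$, we have $V=O(\log N)$, while every $k$-step look-ahead design has risk at least $cN/\log N$.*

*(ii) For some two-point priors that are supported on $1\le\beta\le2$ and depend on $\delta$, we have $V=O(\log N)$, while every such design has risk at least $c\sqrt N$.*

For comparison, giving everyone the first myopic dose has risk $Nr(\Pi_0)\le NV$. Thus, in the worst case, looking ahead improves on ignoring the data only by logarithmic factors. The reason is that a few observations have no value when they cannot change a decision, a phenomenon familiar from knowledge-gradient policies (Frazier and Powell, 2010; Russo and Van Roy, 2018). The priors in Theorem 1 give $\eta$ only two values, so the theorem does not exclude good performance under a particular smooth prior.

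## 3. Near-Optimal Designs and the Dilemma Between Individual and Collective Ethics

### 3.1 An approximation scheme for the global risk

Our main theorem uses the following assumption.

**Condition B.** The link $G:\mathbb R\to(0,1)$ is real analytic with $G'>0$, and $\Pi_0$ is supported on $\Theta=[-B,B]^d$.

This covers the logistic, probit and complementary log-log links, and allows $x$ to be a combination of drugs. The prior need not have a density, and the curves may be arbitrarily flat.

We count as one *operation* an arithmetic operation on real numbers, a comparison, a rounding, or an evaluation of an elementary function or of $G$ and its first three derivatives. We also count as one operation a *single-patient minimization*

$$\min_{x\in\mathcal X'}\int_{\Theta'}h_i(\theta,x)e^{f(\theta)}\,d\Pi_0(\theta).\tag{5}$$

Here $f$ is a polynomial, $\Theta'$ is the intersection of $\Theta$ with an ellipsoid, and $\mathcal X'$ is the preimage of a closed ball under $\phi$. This is the kind of calculation that CRM or EWOC makes for each patient. If the prior has finitely many atoms and $\mathcal X$ is finite, (5) is a minimum of finite sums, and its cost is polynomial in their numbers and in the number of coefficients of $f$.

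**Theorem 2.** *Assume Condition B. Let the trial have $n\ge2$ patients and let $0<\epsilon\le1$. One can compute a design $\widehat D$ and a number $\underline V$ such that*

$$\underline V\le V\le R(\widehat D)\le(1+\epsilon)\underline V+e^{-1/\epsilon},\tag{6}$$

*using at most*

$$n^{c_0d^2}\exp\{C\log^{d+1}(2/\epsilon)\}$$

*operations. Here $c_0$ is an absolute constant and $C$ depends only on $d$, $B$ and $G$.*

The exponent of $n$ does not depend on the accuracy, the prior or the number of doses. The cost remains polynomial even for $\epsilon=\exp\{-(\log n)^{1/(d+1)}\}$. The number $\underline V$ is a benchmark of the kind requested by Bartroff and Lai. Since $V\ge\min_xE_{\Pi_0}h_1(\theta,x)$, the additive term in (6) is at most $\epsilon V$ for all small $\epsilon$ whenever this minimum is positive.

*Remark.* For the discounted risk, take $n=\lceil N(\log N+1/\epsilon)\rceil$. Later patients contribute at most $N\delta^n\le e^{-1/\epsilon}$. Hence (6) holds with the additive term doubled, at a cost polynomial in $1/(1-\delta)$ for each $\epsilon$.

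The uniform prior of Babb et al. (1998) allows arbitrarily steep curves, so it does not satisfy Condition B. The next theorem covers it.

**Theorem 3.** *Consider model (2) with an arbitrary prior, $n\ge2$ patients, and weighted squared error or EWOC losses. For $0<\epsilon\le1$, a preliminary search followed by one application of Theorem 2, with $d=2$, gives a design with*

$$R(D)\le(1+\epsilon)V+C\log n.$$

*The constant $C$, and the bound $B$ used in that application, depend only on $p$ and $\omega$.*

### 3.2 The price of protecting each patient

An optimal design may ask a great deal of one patient. For weighted losses, say that a design has *individual factor* $A$ if, for every $i$,

$$E[h(\theta,x_i)\mid x_1,y_1,\ldots,x_{i-1},y_{i-1}]\le A\,r(\Pi_{i-1})\quad\text{almost surely}.$$

The expectation includes any randomization of the patient's own dose. Myopic designs have $A=1$.

**Theorem 4.** *Let $A>1$.*

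*(i) For any prior and weighted losses, every design $D$ can be converted into a design $D_A$ with individual factor $A$ and*

$$R(D_A)\le\frac A{A-1}R(D).$$

*(ii) Consider the discounted risk under (2), with squared error or EWOC loss. There are two-point priors, depending on $\delta$ and supported on $0<\beta\le1$, for which*

$$\lim_{\delta\to1}\ \inf_D\frac{R(D)}V=\frac A{A-1},$$

*where the infimum is over designs with individual factor $A$.*

Thus an individual factor $A$ and a collective guarantee $R(D)\le A'V$ can be achieved together, for all priors and discount factors, whenever $1/A+1/A'<1$. They cannot when $1/A+1/A'>1$.

The conversion is explicit. Let $\xi$ be the next dose requested by $D$, let $\Pi$ be the current posterior, and put $H=E_\Pi h(\theta,\xi)$ and $r=r(\Pi)$. Give $\xi$ with probability

$$q=\begin{cases}1,&H\le Ar,\\ (A-1)r/(H-r),&H>Ar,\end{cases}\tag{7}$$

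and report the response to $D$. Otherwise give the myopic dose and leave the request pending. Mixing occasional exploration into a myopic rule is also the basis of incentive-compatible exploration (Mansour, Slivkins and Syrgkanis, 2020). Applied to $\widehat D$, rule (7) attains the sharp factor in polynomial time, up to the errors in (6).

## 4. Implementation

We replace the posterior by a finite summary of the data, updated after each patient. The summary depends on neither the prior nor the losses.

The construction rests on the following observation. On the set of plausible parameter values, the log-likelihood of a typical observation is nearly quadratic. Under any design, only polylogarithmically many observations are exceptions. Their higher-order terms can therefore be stored with very few digits.

Several ingredients are known. Sequential quadratic approximation is used by Spiegelhalter and Lauritzen (1990). Step 1 below is the online Newton step of Hazan, Agarwal and Kale (2007), analyzed as in Zhang et al. (2016). The determinant-doubling rule in Step 4 is from Abbasi-Yadkori, Pál and Szepesvári (2011).

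### 4.1 Updating a finite summary of the data

In this section and in the proof of Proposition 1, $C$ denotes constants depending only on $d$, $B$ and $G$. Let $T\ge T_0+\log n$, where $T_0$ is a sufficiently large such constant. Write $\|z\|_M^2=z^\top Mz$, and put

$$\mathcal J=[-B\sqrt d,B\sqrt d],\qquad\kappa=\min_{\mathcal J}G',\qquad f_1=\log G,\qquad f_0=\log(1-G).$$

The log-likelihood after $i$ patients is $L_i(\theta)=\sum_{j\le i}f_{y_j}(\theta^\top\phi(x_j))$.

Chebyshev interpolants of a function analytic on a compact interval converge geometrically (Trefethen, 2013, Theorem 8.2). We can therefore compute polynomials $g_0,g_1$ of degree at most $K-3$, where $K\le C\log T$, such that

$$\sup_{\mathcal J}|f_y'''-g_y|\le T^{-10},\qquad y=0,1.\tag{8}$$

We use two meshes, $\zeta=(nT)^{-2}$ and $\gamma=T^{-C_0}$, where $C_0$ is a constant chosen in the Appendix. All rounding is toward zero. Let $\mathcal U$ be the set of points of $\zeta\mathbb Z^d$ in the closed unit ball. The compact sets

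$$\mathcal X_u=\{x\in\mathcal X:|\phi(x)-u|\le\sqrt d\,\zeta\},\qquad u\in\mathcal U,$$

cover $\mathcal X$. With each dose $x_i$ we choose, before observing $y_i$, a label $u_i$ such that $x_i\in\mathcal X_{u_i}$.

The summary is $s_i=(M_i,\hat\theta_i,\bar M,\bar\theta,Q,\Psi)$. The trial is divided into *stages*, and $(\bar M,\bar\theta)$ is the value of $(M_i,\hat\theta_i)$ at the start of the current stage. The function $Q$ is a quadratic polynomial in $\theta$. The function $\Psi$ is a polynomial of degree at most $K$ in the local coordinates

$$v=U(\theta-\bar\theta),\qquad U^\top U=I+T^{-6}\bar M,\tag{9}$$

where $U$ is the Cholesky factor. Initially $M_0=\bar M=I$, $\hat\theta_0=\bar\theta=0$ and $Q=\Psi=0$.

*Updating scheme.* Given $(u_i,y_i)$, perform the following steps.

1. Set $M_i=M_{i-1}+u_iu_i^\top$. Project
$$\hat\theta_{i-1}+\kappa^{-1}M_i^{-1}u_i\{y_i-G(u_i^\top\hat\theta_{i-1})\}$$
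onto $\Theta$ in the norm $\|\cdot\|_{M_i}$, and round to $\zeta\mathbb Z^d$ to obtain $\hat\theta_i$. The projection can be found by examining the $3^d$ faces of $\Theta$.

2. Add to $Q$ the second-order Taylor polynomial of $f_{y_i}(u_i^\top\theta)$ at $\bar\theta$, with its coefficients in $\theta$ rounded to multiples of $\zeta$.

3. Call observation $i$ *influential* if $\ell_i=u_i^\top\bar M^{-1}u_i$ exceeds $T^{-26}$. In that case add to $\Psi$ the polynomial
$$\frac{t_i^3}2\int_0^1(1-z)^2g_{y_i}(u_i^\top\bar\theta+zt_i)\,dz,\qquad t_i=u_i^\top(\theta-\bar\theta),\tag{10}$$
and round the coefficients of $\Psi$ to multiples of $\gamma$.

4. If $\det M_i>2\det\bar M$, end the stage. If also $\|\hat\theta_i-\bar\theta\|_{\bar M}>2T$, enter an absorbing *failure state*. If the stage ends without failure, set $(\bar M,\bar\theta)=(M_i,\hat\theta_i)$, rewrite $\Psi$ in the new coordinates (9), and round its coefficients to multiples of $\gamma$.

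Denote this update by $s_i=\Phi(s_{i-1},u_i,y_i)$. To a state $s$ attach

$$\widehat L_s=Q+\Psi,\qquad\Theta_s=\{\theta\in\Theta:\|\theta-\bar\theta\|_{\bar M}\le T\},$$

with $\Theta_s$ empty in the failure state.

**Proposition 1.** *Under Condition B, the following hold.*

*(a) At most $n^{c_1d^2}\exp(C\log^{d+1}T)$ states are reachable in $n$ steps, where $c_1$ is an absolute constant.*

*(b) For every data sequence, every $i\le n$ and every $\theta\in\Theta_{s_i}$, we have $|\widehat L_{s_i}(\theta)-L_i(\theta)|\le1/T$.*

*(c) For every design and every $\theta\in\Theta$, we have $P_\theta(\theta\in\Theta_{s_i}\text{ for all }i\le n)\ge1-e^{-T}$.*

### 4.2 Backward recursion and proof of Theorem 2

If the summary were used to approximate the predictive probability of each response, the errors could accumulate over the $n$ patients. We avoid this by working with unnormalized posteriors. Define

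$$\hat c_i(s,x)=\int_{\Theta_s}h_i(\theta,x)e^{\widehat L_s(\theta)}\,d\Pi_0(\theta).$$

Starting from $\widehat V_{n+1}=0$, compute on the reachable states

$$\widehat V_i(s)=\min_{u\in\mathcal U,\ x\in\mathcal X_u}\Big\{\hat c_i(s,x)+\sum_{y=0}^1\widehat V_{i+1}(\Phi(s,u,y))\Big\}.\tag{11}$$

Let $\widehat D$ use the minimizers, and put $\underline V=e^{-1/T}\widehat V_1(s_0)$.

A randomized design is a mixture of nonrandomized ones, so it suffices to compare $\widehat D$ with the latter. For a nonrandomized design $D$ with any admissible labels, set

$$\widehat R(D)=\sum_{i=1}^n\ \sum_{y_1,\ldots,y_{i-1}}\hat c_i(s_{i-1},x_i).$$

By backward induction, $\widehat D$ minimizes $\widehat R$, and the minimum is $\widehat V_1(s_0)$. Given $\theta$, the responses $y_1,\ldots,y_{i-1}$ have probability $e^{L_{i-1}(\theta)}$. Hence

$$\widehat R(D)=E\sum_{i=1}^nh_i(\theta,x_i)\exp\{\widehat L_{s_{i-1}}(\theta)-L_{i-1}(\theta)\}\,1\{\theta\in\Theta_{s_{i-1}}\}.$$

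Parts (b) and (c) of Proposition 1 now give, for every such $D$,

$$e^{-1/T}\widehat R(D)\le R(D)\le e^{1/T}\widehat R(D)+ne^{-T}.\tag{12}$$

The first inequality gives $\underline V\le V$, and the second gives $R(\widehat D)\le e^{2/T}\underline V+ne^{-T}$. Taking $T=T_0+\log n+4/\epsilon$ proves (6).

The reachable states can be listed by forward search. For each time, state and label, recursion (11) needs one minimization (5) and two updates. There are at most $(2/\zeta+1)^d$ labels, and an update takes a number of operations polynomial in $K$. Finally,

$$C\log^{d+1}T\le\log n+C'\log^{d+1}(2/\epsilon)$$

for some $C'=C'(d,B,G)$, because $(\log\log n)^{d+1}=o(\log n)$. Together with Proposition 1(a), this gives the operation count. ∎

*Remark.* Inequality (12) holds design by design, so constraints can be imposed. For finite $\mathcal X$, appending the last dose and response to the state lets us restrict (11) to coherent designs (Cheung, 2005). Then (6) holds with $V$ replaced by the least risk of a coherent design.

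## 5. Conclusion and Discussion

Although the posterior distributions in a Phase I trial range over an infinite-dimensional space, under Condition B a summary of $O(\log n+\log^{d+1}(2/\epsilon))$ bits suffices for nearly optimal dosing. This yields both a design and a certificate of its quality. No fixed amount of look-ahead has such a guarantee for all priors. Theorem 4 identifies the part of the conflict between individual and collective ethics that better computation cannot remove.

These results are theoretical. The exponent and constants in Theorem 2 are far too large for routine use, and we have not implemented the algorithm. The guarantees concern the Bayes risk under the assumed model. We do not know whether the cost can be made polynomial in $1/\epsilon$, or whether the additive term in Theorem 3 can be removed.

## Appendix

**Proof of Proposition 1.** *Part (c).* Fix $\theta\in\Theta$, and put

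$$W_i=\|\hat\theta_i-\theta\|_{M_i}^2,\qquad a_i=u_i^\top(\hat\theta_{i-1}-\theta),\qquad e_i=y_i-F_\theta(x_i).$$

We have $|F_\theta(x_i)-G(u_i^\top\theta)|\le C\zeta$ and

$$a_i\{G(u_i^\top\theta)-G(u_i^\top\hat\theta_{i-1})\}\le-\kappa a_i^2.$$

The projection in Step 1 does not increase the $M_i$-distance to $\theta$. Rounding changes its square by at most $Cn\zeta$. Since $\|\hat\theta_{i-1}-\theta\|_{M_i}^2=W_{i-1}+a_i^2$, expanding the square gives

$$W_i\le W_{i-1}+(2\kappa^{-1}a_ie_i-a_i^2)+\kappa^{-2}u_i^\top M_i^{-1}u_i+Cn\zeta.$$

The identity $u_i^\top M_i^{-1}u_i=1-\det M_{i-1}/\det M_i$ shows that these quantities sum to at most $\log\det M_n\le d\log(1+n)$. By Hoeffding's lemma,

$$\exp\Big\{2\kappa^2\sum_{j\le i}(2\kappa^{-1}a_je_j-a_j^2)\Big\}$$

is a supermartingale starting at 1. With probability at least $1-e^{-T}$ it never exceeds $e^T$. On that event $W_i\le CT\le T^2$ after every execution of Step 1. In particular $\|\theta-\bar\theta\|_{\bar M}\le T$ in every stage. Since $\bar M\preceq M_i$, we also have $\|\hat\theta_i-\bar\theta\|_{\bar M}\le2T$, so failure never occurs. This proves (c).

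*Deterministic bounds.* Consider any data sequence that has not led to failure by time $i$. The determinant more than doubles in each completed stage, so there are at most $1+d\log_2(1+n)\le CT$ stages.

Within a stage, let $M$ be the matrix just before its latest observation. The sum of $\ell_j$ over the earlier observations of that stage is

$$\operatorname{tr}\{\bar M^{-1}(M-\bar M)\}\le\det(\bar M^{-1}M)-1\le1.$$

The latest observation has $\ell_j\le1$. Consequently

$$\sum_{j\le i}\ell_j\le CT\le T^2,\tag{A.1}$$

and at most $T^{28}$ observations are influential.

Index the stages by $m$, and let $m^*$ be the current one. The matrices $\bar M_m$ increase with $m$, and each change of stage has passed the test in Step 4. Hence, for $\theta\in\Theta_{s_i}$ and $m\le m^*$,

$$\|\theta-\bar\theta_m\|_{\bar M_m}\le\|\theta-\bar\theta_{m^*}\|_{\bar M_{m^*}}+\sum_{k=m}^{m^*-1}\|\bar\theta_{k+1}-\bar\theta_k\|_{\bar M_k}\le CT^2\le T^3.\tag{A.2}$$

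Let $t_j$ be as in (10), using the stage in which observation $j$ arrived, and let $v_m$ denote the coordinates (9) of stage $m$. By (A.1), (A.2) and the boundedness of $\Theta$, every $\theta\in\Theta_{s_i}$ satisfies

$$|t_j|\le C,\qquad t_j^2\le T^6\ell_j,\qquad\sum_{j\le i}t_j^2\le T^8,\qquad|v_m(\theta)|\le C.\tag{A.3}$$

*Part (b).* Fix $\theta\in\Theta_{s_i}$. The Taylor remainder left by Step 2 is exactly (10) with $f_{y_j}'''$ in place of $g_{y_j}$. There are four sources of error.

- Replacing $\phi(x_j)$ by $u_j$, and rounding in Step 2, contribute at most $Cn\zeta$ in total.
- A noninfluential observation has $|t_j|\le T^{-10}$ by (A.3). The omitted remainders therefore total at most $CT^{-10}\sum t_j^2\le CT^{-2}$.
- For influential observations, (8) and (A.3) bound the total error from using $g_y$ by $T^{-10}\sum|t_j|^3\le CT^{-2}$.
- The polynomial $\Psi$ is rounded at most $2T^{28}$ times. Each rounding adds a polynomial in some $v_m$ with at most $(K+1)^d$ coefficients, each of size at most $\gamma$. Changes of coordinates are exact, so by (A.3) these errors total at most $2T^{28}(K+1)^dC^K\gamma$.

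Since $K\le C\log T$, we can choose $C_0$ so that the last bound is at most $T^{-2}$. The total error is then at most $CT^{-2}\le1/T$.

*Part (a).* Apart from $\Psi$, a state consists of $O(d^2)$ numbers. Each has size at most $Cn$ and lies in a fixed translate of $\zeta\mathbb Z$ or $\zeta^2\mathbb Z$. Each therefore takes at most $Cn^5T^4$ values.

To count the possibilities for $\Psi$, let $\|\cdot\|_1$ denote the sum of the absolute values of the coefficients of a polynomial. This norm is submultiplicative. Thus an affine substitution with coefficients bounded by a constant multiplies the norm of a polynomial of degree at most $K$ by at most $C^K$.

The polynomials $g_y$ are bounded by $C$ on $\mathcal J$, so their Chebyshev expansions give $\|g_y\|_1\le C^K$. Also $t_j=u_j^\top U_m^{-1}v_m$, and $U_m^{-1}$ has operator norm at most 1. Hence each polynomial (10) has norm at most $C^K$ in the coordinates of its own stage. The same is true of each rounding error.

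The passage from stage $m$ to the current stage is the single substitution

$$v_m=U_mU_{m^*}^{-1}v_{m^*}+v_m(\bar\theta_{m^*}).$$

Its matrix has operator norm at most 1, because $\bar M_m\preceq\bar M_{m^*}$. Its constant term is bounded by (A.3), because $\bar\theta_{m^*}\in\Theta_{s_i}$. Now $\Psi$ is the sum of at most $3T^{28}$ polynomials (10) and rounding errors. In the current coordinates it therefore satisfies

$$\|\Psi\|_1\le3T^{28}C^K\le T^C.$$

It has at most $(K+1)^d$ coefficients, all multiples of $T^{-C_0}$. This leaves at most $\exp(C\log^{d+1}T)$ possibilities, which proves (a). ∎

**Proof of Theorem 1.** The prior is a mixture of the point $\theta_0=(\eta,\beta)=(0,1)$ and an alternative under which $\eta=\eta_1$. For (i), the alternative has $\eta_1=1$ and $P(\beta\le t)=1/\log(e/t)$ for $0<t\le1$. For (ii), it has $\eta_1=N^{-1/2}/2$ and $\beta=2$. All DLT probabilities lie in $[a,1-a]$ for some $a>0$ depending only on $p$. Give the alternative prior odds $a^k/4$.

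At dose 1, the quantity $\beta(1-\eta)$ equals 1 under $\theta_0$. Under the alternative it equals 0 in (i), and is at least $3/2$ for large $N$ in (ii). By Hoeffding's inequality, $O(\log N)$ patients at dose 1 identify $\eta$ with error probability at most $1/N$. Giving the identified dose thereafter shows that $V=O(\log N)$.

Let $\pi$ be the posterior probability of the alternative. If $\pi<1/2$, then 0 is the unique myopic dose and $r(\Pi)=\omega\eta_1\pi$. One observation multiplies the odds by at most $1/a$. So if the current odds are below $a^k$, they stay below 1 for the next $k$ observations under any plan. Posterior probabilities form a martingale, so every patient in the plan has expected loss at least $\omega\eta_1\pi$. The plan that always gives dose 0 attains all these bounds, and a nonzero first dose makes the first bound strict. Hence a look-ahead design gives dose 0 whenever the odds are below $a^k$, whatever its weights.

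Let $\mathcal E$ be the set of response sequences of length $\lfloor N\rfloor$ along which the odds stay below $a^k$ when all doses are 0. Under $\theta_0$ the odds form a nonnegative martingale, so $\mathcal E$ has probability at least $3/4$.

Now take an alternative with $\beta\eta_1\le N^{-1/2}$. At dose 0, its Kullback–Leibler divergence from $\theta_0$ is at most $(\beta\eta_1)^2/8\le1/(8N)$ per observation. By Pinsker's inequality, $\mathcal E$ has probability at least $3/4-1/4$ under this alternative. Therefore

$$R(D)\ge\tfrac12\,\omega\eta_1\,\Pi_0(\eta=\eta_1,\ \beta\eta_1\le N^{-1/2})\sum_{i\le N}\delta^{i-1}.$$

The sum is of order $N$. The right side is thus of order $N/\log N$ in (i) and $\sqrt N$ in (ii). ∎

**Proof of Theorem 3.** *The preliminary search.* Put $a=\min(p,1-p)/4$ and start with $J=[0,1]$. In each round, treat $k$ patients at each of the two trisection points of $J$.

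- If the DLT rate at the lower point is at most $p-2a$, discard the lower third of $J$.
- Otherwise, if the rate at the upper point is at least $p+2a$, discard the upper third.
- Otherwise, stop.

Stop also when the length $l$ of $J$ is at most $1/n$. Patients after the $n$th are given weight zero.

There are $O(\log n)$ rounds. For a suitable $k=O(\log n)$, with probability at least $1-1/n$ every observed rate is within $a$ of its mean. The complementary event contributes at most 1 to the risk. On the good event $J$ always contains $\eta$, so the search has loss at most $2k\sum_{j\ge0}(2/3)^j=6k$. If finally $l\le1/n$, give a dose in $J$ thereafter, at a further loss of at most 1.

Otherwise, on the good event, stopping implies

$$\beta l\le b_2:=3\{\operatorname{logit}(p+3a)-\operatorname{logit}(p-3a)\}.$$

If $l<1$, the preceding discard implies $a\le(\beta/4)(3l/2)$, that is, $\beta l\ge b_1:=8a/3$. Let $\mathcal C$ be the set of parameters with $\eta\in J$ that satisfy these bounds, omitting the lower bound when $l=1$.

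*Distant doses are unnecessary.* Write $R_\theta$ for the risk given $\theta$. We claim that there is $b=b(p,\omega)$ with the following property. Every design $D$ can be replaced by a design $D'$ that uses only doses within $bl$ of $J$ and has $R_\theta(D')\le R_\theta(D)$ for all $\theta\in\mathcal C$.

This is trivial if $l=1$. For $l<1$, we simulate the response at a distant dose from responses at doses in $J$, where the DLT probabilities are bounded away from 0 and 1.

Treat pairs of patients at the two ends of $J$ until their responses differ. The lower dose is then the toxic one with probability $q=1/(1+e^{\beta l})$, and $2q\le1-c$ for some $c=c(p)>0$. Huber (2016) shows that, whenever $2q\le1-c$, a coin with heads probability $2q$ can be simulated exactly from an expected number of at most $19/c$ tosses of a $q$-coin, without knowledge of $q$.

Choose $j\ge1$ with probability $2^{-j}$ and toss $j$ coins with heads probability $2q$. All are heads with probability $\sum_{j\ge1}q^j=e^{-\beta l}$. Repeating this experiment until its first failure or its $m$th success gives a coin with heads probability $e^{-m\beta l}$. The expected number of repetitions is at most $1/(1-e^{-b_1})$, whatever $m$ is.

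A dose below $J$ can be written as $x=z-ml$, with $z\in J$ and $m$ a positive integer. Treat a patient at $z$. If there is no DLT, report 0. If there is a DLT, toss the $e^{-m\beta l}$-coin, report 1 on heads, and start again on tails. The reported response has odds

$$e^{-m\beta l}\frac{F_\theta(z)}{1-F_\theta(z)}=\frac{F_\theta(x)}{1-F_\theta(x)}.$$

For doses above $J$, exchange the roles of 0 and 1.

The simulation uses at least one patient, and at most $C_1=C_1(p)$ on average. Its expected loss is at most $C_1l$ under (4) and $C_1l^2$ under squared error. A dose farther than $bl$ from $J$ has loss at least $\omega bl$ or $b^2l^2$, respectively. For large $b$, the simulation is therefore no more costly than the dose it replaces. The $j$th dose of $D$ is handled by patients numbered $j$ or later, and the weights do not increase. This proves the claim.

*The rest of the trial.* Let $\Pi'$ be the posterior after the search. If $\Pi'(\mathcal C)=0$, dose arbitrarily. Otherwise restrict the doses to within $bl$ of $J$, and put

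$$\tilde x=(x-\min J)/l,\qquad\phi(x)=(1,\tilde x)^\top/(b+2).$$

In this parametrization $\mathcal C$ lies in a cube depending only on $p$ and $\omega$. Apply Theorem 2 with prior $\Pi'(\cdot\mid\mathcal C)$ and weights $w_1,\ldots,w_n$, which dominate the weights of the remaining patients. By the claim, for every design $D$, the expected remaining loss on $\{\theta\in\mathcal C\}$ is at most

$$(1+\epsilon)E\int_{\mathcal C}R_\theta(D)\,d\Pi'(\theta)+1\le(1+\epsilon)R(D)+1.$$

The last step uses $E\Pi'=\Pi_0$. Taking the infimum over $D$ and adding the earlier losses completes the proof. ∎

**Proof of Theorem 4.** *Part (i).* Condition on the past, including all earlier randomization and the pending request. Under (7), the patient's expected loss is $H$ if $H\le Ar$. Otherwise it is

$$r+q(H-r)=Ar=\frac A{A-1}\,q(H-r).$$

In both cases it is at most $Ar$, so $D_A$ has individual factor $A$. In both cases it is also at most $AqH/(A-1)$. Hence

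$$R(D_A)\le\frac A{A-1}\,E\sum_iw_ih(\theta,x_i)\,1\{\text{patient }i\text{ serves a request of }D\}.$$

The served requests and their responses form an initial segment of a run of $D$. Indeed, we may generate that run in advance given $\theta$, and reveal each response when its request is served. The $j$th request is served by a patient numbered $j$ or later, if at all. The expectation is therefore at most $R(D)$.

*Part (ii).* By (i), only the lower bound is needed. We use an information argument in the manner of Lai and Robbins (1985). Take $\theta_0=(\eta,\beta)=(0,1)$ and $\theta_1=(1,1/N)$. Let $\pi_i$ be the posterior probability of $\theta_1$, with $\pi_0=1/\log N$. Write $H_j(x)=h(\theta_j,x)$.

Let $k(x)$ be the Kullback–Leibler divergence $\mathrm{KL}\{\mathrm{Bern}(F_{\theta_0}(x))\,\|\,\mathrm{Bern}(p)\}$. Since $k(x)\le x^2/8$, the number

$$\iota=\sup_{0<x\le1}k(x)/H_0(x)$$

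is finite and positive. Let $\Lambda_i$ be the log-likelihood ratio of $\theta_0$ to $\theta_1$. Its increments are bounded, and under $\theta_0$ they have conditional mean $k(x_i)+O(1/N)$.

Fix $x>0$. Give dose $x$ until $|\Lambda_i|\ge\log N$, and then give the MTD of the favored parameter. Both error probabilities are at most $1/N$. By Wald's identity, the expected duration is at most $(1+o(1))\log N/k(x)$ under $\theta_0$, and is $O(\log N)$ under $\theta_1$. Since $\pi_0\to0$ and $x$ is arbitrary,

$$V\le(1+o(1))\iota^{-1}\log N.\tag{A.4}$$

Now take any designs with individual factor $A$. In view of (A.4), we may assume that $R(D)=O(\log N)$. Put

$$n=\lfloor N/\log N\rfloor,\qquad\alpha=\sqrt{\pi_0},\qquad\tau=n\wedge\inf\{i:\pi_i>\alpha\}.$$

Then $\delta^n\to1$, and the maximal inequality gives $P(\sup_i\pi_i>\alpha)\le\alpha$. Since $r$ is concave, $Er(\Pi_i)$ is nonincreasing in $i$. Thus $R(D)\ge n\delta^nEr(\Pi_n)$, and so $Er(\Pi_n)=O(N^{-1}\log^2N)$.

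For both losses, $r(\Pi_n)$ is at least a constant multiple of $\pi_n$ when $\pi_n\le\alpha$. By Markov's inequality, with probability tending to 1 we have $\tau=n$ and $\pi_n\le N^{-1}\log^3N$. The same holds under $\theta_0$, whose prior probability tends to 1. On this event $\Lambda_\tau\ge(1-o(1))\log N$, while always $\Lambda_\tau\ge-\log\log N-O(1)$. Optional stopping gives

$$(1-o(1))\log N\le E_{\theta_0}\Lambda_\tau\le\iota\,E_{\theta_0}\sum_{i\le\tau}H_0(x_i)+O(1).\tag{A.5}$$

Finally, consider a patient $i\le\tau$. Write $\pi=\pi_{i-1}\le\alpha$, and let $E'$ denote expectation given the earlier data. The patient's expected loss $c_i$ satisfies

$$c_i=(1-\pi)E'H_0(x_i)+\pi E'H_1(x_i)\le A\,r(\Pi_{i-1})\le A\pi H_1(0).$$

It follows that $E'H_0(x_i)=O(\alpha)$, and hence $E'x_i=O(\sqrt\alpha)$. As $H_1$ is Lipschitz,

$$\pi E'H_1(x_i)\ge(1-o(1))\,\pi H_1(0)\ge(1-o(1))\,c_i/A,$$

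uniformly in $i$ and the data. Therefore $(1-\pi)E'H_0(x_i)\le(1-A^{-1}+o(1))c_i$. Summing over $i\le\tau$ and taking expectations,

$$(1-\pi_0)E_{\theta_0}\sum_{i\le\tau}H_0(x_i)\le(1-A^{-1}+o(1))\,\delta^{-n}R(D).$$

Combining this with (A.4) and (A.5) gives $\liminf R(D)/V\ge A/(A-1)$. ∎
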